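\documentclass[11pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\hl}{\underline{h}}
\DeclareMathOperator{\intr}{int}

\title{A Dichotomy for Approximately Minimizing Semialgebraic Functions over Integers in Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which nonlinear functions admit a fully polynomial-time approximation scheme (FPTAS) for minimization over the integer points of a polytope in fixed dimension. Every continuous semialgebraic class of objectives that is closed under affine substitutions either has an FPTAS or is NP-hard to approximate within some constant. The only obstruction is a thin ravine along a moment curve, and its presence is decidable. For polynomials the hardness factor is exponential. A class of nonnegative polynomials is free of the obstruction exactly when its members are sliceable with polynomial size, in the sense of Hildebrand, Weismantel and Zemmer, so their sufficient condition for an FPTAS is also necessary unless P\,=\,NP. As an application, a generic form of any degree in four variables has an FPTAS, and this fails in five variables.
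\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\label{eq:problem}
\min\{f(x) : x\in P\cap\Z^n\},
\end{equation}
where $n$ is fixed, $P$ is a rational polytope given by inequalities, and $f$ comes from a prescribed class. Size means binary encoding length. We write $L$ for the size of an instance and $f^*$ for its optimal value.

Problem~\eqref{eq:problem} is solvable in polynomial time for linear \cite{Lenstra}, convex semialgebraic \cite{KP} and concave \cite{CHKM} objectives, and for polynomials of degree at most three in the plane \cite{DHWZ}. Quadratic objectives in every fixed dimension were recently settled by Ari and Hildebrand \cite{AH} and by Wei (see \cite[Proposition~20]{DP}), and cubic ones by Ari and Hildebrand (see \cite[Section~1]{ADH}). In degree four it is NP-hard, already in the plane, to decide whether a nonnegative polynomial has $f^*=0$ \cite{MA,DHKW06}. What remains possible for all polynomials is an error that is small relative to the range of $f$ \cite{DHKW08,Hil}. This gives no multiplicative guarantee for a small minimum.

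The classification by degree is therefore finished, but it does not tell us whether a given function of higher degree is tractable. Hildebrand, Weismantel and Zemmer \cite{HWZ} found a sufficient condition. Building on \cite{PY}, they introduced \emph{sliceable} functions, which are nearly constant on the cells of a geometrically spaced hyperplane arrangement, and derived an FPTAS for the Motzkin polynomial and for certain indefinite quadratic forms. They noted that positivity certificates also yield slicings, though with no polynomial bound on their size. To our knowledge, no necessary and sufficient condition for an FPTAS was known. We give one.

We use the notion of approximation of \cite{HWZ}, which allows values of both signs.

\begin{definition}
Let $\alpha\ge1$. A feasible point $x$ is \emph{$\alpha$-approximate} if $f^*\ge0$ and $f(x)\le\alpha f^*$, or if $f^*<0$ and $f(x)\le f^*/\alpha$. An \emph{FPTAS} detects infeasibility or finds a $(1+\eps)$-approximate point, in time polynomial in $L$ and $1/\eps$.
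\end{definition}

\begin{definition}
Fix an open semialgebraic set $U\subseteq\R^r$ and a continuous semialgebraic function $F\colon U\times\R^n\to\R$, both defined with rational coefficients. For $k\le n$, let $\F_k$ consist of the functions $x\mapsto F(p,A(x))$ with $p\in U$ and $A\colon\R^k\to\R^n$ affine. We call $\F=\F_n$ the \emph{class generated by $F$}, and a \emph{polynomial class} if $F$ is a polynomial. An instance of Problem~\eqref{eq:problem} for $\F$ consists of rational $p$, $A$ and $P$.
\end{definition}

For $r=0$ the task is to minimize one fixed function over an arbitrary shifted lattice in a polytope. With parameters one obtains, for example, all polynomials of a given degree or all differences of two Euclidean norms.

Let $Q_m=[-1,1]^m$, let $\Gamma_m=\{(\tau,\tau^2,\dots,\tau^m):|\tau|\le1\}$ be the part of the moment curve in $Q_m$, and put
\[
Q_m(\rho)=\{v\in Q_m : |v_j-v_1^j|\ge\rho\text{ for some }j\}.
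\]

\begin{definition}
A class $\F$ has a \emph{ravine} of dimension $m$, where $2\le m\le n$, if there is an $\eps>0$ such that for every $\rho>0$ some $g\in\F_m$ and some $t\ne0$ satisfy
\begin{equation}
\label{eq:ravine}
g<t\ \text{ on }\Gamma_m,\qquad g>t+\eps|t|\ \text{ on }Q_m(\rho).
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\F$ be a class.
\begin{enumerate}[(i)]
\item If $\F$ has no ravine, then Problem~\eqref{eq:problem} for $\F$ has an FPTAS.
\item If $\F$ has a ravine, then for some constant $\alpha>1$ it is NP-hard to find an $\alpha$-approximate point.
\end{enumerate}
It is decidable from $U$ and $F$ which case holds.
\end{theorem}

The constant in (ii) cannot be made large in general. The class generated by $1+\min\{1,(y-x^2)^2\}$ has a ravine, yet every feasible point is $2$-approximate. For polynomials there is no such middle ground.

\begin{theorem}
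\label{thm:poly}
A polynomial class $\F$ has a ravine if and only if, for some $2\le m\le n$, positive multiples of members of $\F_m$ converge coefficientwise to a polynomial $G$ with
\begin{equation}
\label{eq:G}
G=0\ \text{ on }\Gamma_m,\qquad G>0\ \text{ on }Q_m\setminus\Gamma_m.
\end{equation}
In that case it is NP-hard to find a $2^{\kappa L}$-approximate point, for some constant $\kappa>0$.
\end{theorem}

Our next result is a converse to the framework of \cite{HWZ}. We recall their definition, restricted to the range $\eps\le1$ that matters for approximation.

\begin{definition}[\cite{HWZ}]
Let $\ell_1,\dots,\ell_l$ be affine functions with integer coefficients. A \emph{$\theta$-cell} is a polyhedron obtained by imposing, for each $j$, either $\ell_j=0$ or one condition $(1+\theta)^{i-1}\le\pm\ell_j\le(1+\theta)^i$ with an integer $i\ge1$. A function $f\ge0$ is \emph{sliceable} over $X\subseteq\Z^n$, with parameters $\ell_1,\dots,\ell_l$ and $\zeta\in\Z_{\ge1}$, if $f(x)\le(1+\eps)f(y)$ whenever $0<\eps\le1$ and $x,y\in X$ share an $(\eps/\zeta)$-cell. The \emph{size} of the parameters is $\zeta$ plus the sizes of the $\ell_j$.
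\end{definition}

\begin{theorem}
\label{thm:slice}
Let $\F$ be a polynomial class.
\begin{enumerate}[(i)]
\item If $\F$ has no ravine, then in every instance with $f^*\ge0$ the objective is sliceable over $P\cap\Z^n$. Parameters can be computed in polynomial time, and $\zeta$ depends only on $\F$.
\item If $\F$ consists of nonnegative polynomials and has a ravine, then there are instances of arbitrarily large size $L$ for which all slicing parameters have size $2^{\Omega(L)}$.
\end{enumerate}
\end{theorem}

The classical hard objective is $(y-x^2)^2$ \cite{MA,DHKW06}, and one might expect it to explain all hardness. In fact, a new obstruction appears in every dimension. With $x_0=1$, define
\[
\mu_j(x)=\sum_{i=0}^j\binom ji x_i(-x_1)^{j-i},\qquad f_n=\sum_{j=2}^n\mu_j^{\,2\,n!/j}.
\]
Thus $f_2=(y-x^2)^2$ and $f_3=(y-x^2)^6+(z-3xy+2x^3)^4$.

\begin{theorem}
\label{thm:hierarchy}
For $n\ge2$, the class $\F$ generated by $f_n$ is NP-hard to approximate within $2^{\kappa L}$, while the class $\F_{n-1}$ of its restrictions to hyperplanes has an FPTAS.
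\end{theorem}

Finally, we apply the criterion to forms of arbitrary degree.

\begin{theorem}
\label{thm:forms}
Let $d\ge4$.
\begin{enumerate}[(i)]
\item Outside a proper algebraic subset of the forms of degree $d$ in four variables, every rational form generates a class with an FPTAS.
\item For $n\ge5$ there is a nonempty open set of forms of degree $d$ in $n$ variables in which every rational form generates a class that is NP-hard to approximate within $2^{\kappa L}$.
\end{enumerate}
\end{theorem}

The exponents in our running times depend on the class and are very large. The hardness statements concern the class, so the substitution $A$ is part of the input.

We need some known results. A \emph{family} $(X_q)$ is the collection of fibers of one semialgebraic set. We use without comment quantifier elimination, semialgebraic choice, uniform bounds on the number of connected components, stratification into Nash (analytic semialgebraic) manifolds, and the inequality $\dim(\overline X\setminus X)<\dim X$; see \cite{BCR}. The \emph{lattice width} of a bounded set $X\subseteq\R^k$ is the infimum of $\sup_{x,y\in X}w\cdot(x-y)$ over $w\in\Z^k\setminus\{0\}$.

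\begin{theorem}[\cite{BPR,KP,KL,Paw}]
\label{thm:tools}
In (i) and (ii), fix a semialgebraic function $\phi$ and a family $(X_q)$ defined with rational coefficients, and let $q$ be rational of size at most $L$.
\begin{enumerate}[(i)]
\item Either $\phi(q)=0$ or $2^{-O(L)}\le|\phi(q)|\le2^{O(L)}$. The sign of $\phi(q)$, and approximations to polynomially many bits, can be computed in polynomial time. If $X_q$ is open and nonempty, so can a rational point of $X_q$ of size $O(L)$.
\item If $X_q$ is convex, one can find an integer point in it, or decide that there is none, in polynomial time.
\item There is an $\omega=\omega(n)$ such that every convex body in $\R^k$, $k\le n$, of lattice width greater than $\omega$ contains an integer point.
\item Let $\phi(s,y)$ be semialgebraic and suppose that, for each $y$ in an open set $D$, it is defined and bounded for small $s>0$. Then there are an integer $\nu\ge1$ and a closed nowhere dense set $E\subseteq D$ such that $\phi(s^\nu,y)$ extends analytically to a neighborhood of $(0,y_0)$ for each $y_0\in D\setminus E$. If $\phi>0$, then $E$ can be chosen so that $\phi(s,y)=\Theta(s^w)$ uniformly for $y$ near $y_0$, with $w\ge0$ rational.
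\end{enumerate}
\end{theorem}

Part (i) follows from quantifier elimination and Cauchy's root bound. For its last sentence, choose a ball in $X_q$ semialgebraically and round its center. Part (iii) is the flatness theorem, and (iv) is Puiseux's theorem with parameters.

Section~\ref{sec:spread} cuts a sublevel set into polynomially many pieces, each of which is spread out in a parallelepiped. Section~\ref{sec:ravines} shows that, without ravines, a slightly larger sublevel set contains a scaled copy of each parallelepiped. Section~\ref{sec:fptas} combines this with Lenstra's recursion \cite{Lenstra} to prove Theorem~\ref{thm:main}. Section~\ref{sec:poly} proves Theorems~\ref{thm:poly}, \ref{thm:slice} and~\ref{thm:hierarchy}, and Section~\ref{sec:forms} proves Theorem~\ref{thm:forms}.

\section{Spread Sets}
\label{sec:spread}

\begin{definition}
Let $\eta_1,\eta_2,\ldots>0$. A nonempty set $X$ is \emph{spread} for a map $\Phi\colon X\to\R^N$, with constants $(\eta_M)$, if $\Phi$ is bounded and for all $M$ and all $c_1,\dots,c_M\in\R^N$ there is an $x\in X$ with
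\[
|c_i\cdot\Phi(x)|\ge\eta_M\sup_X|c_i\cdot\Phi|\qquad(i=1,\dots,M).
\]
\end{definition}

For $\Phi(x)=(1,x)$ this says that $X$ cannot be covered by $M$ slabs that are each much thinner than $X$ in their normal direction.

We obtain spread sets by slicing along the dyadic values of Wronskians, where \cite{HWZ} slices along the values of affine functions. The result is related to coverings by polylogarithmically many analytic charts and the Remez inequalities on them \cite{Yom,BN,CFY}, and to decompositions of curves in harmonic analysis \cite{DW}. We give a direct proof, since we must cover every integer point and enumerate the pieces. The first lemma rests on the classical factorization of a differential operator by Wronskians \cite{Pol}.

\begin{lemma}
\label{lem:wronski}
Let $\phi_1,\dots,\phi_N$ be $C^N$ functions on a bounded interval $I$ of length $|I|>0$. Suppose that for every nonempty $J\subseteq\{1,\dots,N\}$ there is an $a_J\ge0$ such that the Wronskian $W_J$ of $(\phi_j)_{j\in J}$ satisfies $a_J\le|W_J|\le2a_J$ on $I$. Let $T\subseteq I$ consist of $2^N$ points at mutual distance at least $\sigma|I|$. Then every linear combination $v$ of the $\phi_j$ satisfies
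\[
\sup_I|v|\le C(N,\sigma)\max_T|v|.
\]
\end{lemma}

\begin{proof}
Choose a maximal sequence of indices, say $1,\dots,r$, such that $W_j:=W(\phi_1,\dots,\phi_j)$ has no zero for $j\le r$. Every other $\phi_i$ has $W(\phi_1,\dots,\phi_r,\phi_i)\equiv0$. This is a linear differential equation of order $r$ with nonvanishing leading coefficient, so $\phi_i$ lies in the span of $\phi_1,\dots,\phi_r$. The case $r=0$ is trivial. After rescaling the variable and the functions, we may assume $|I|=1$ and $1\le|W_j|\le2$. It suffices to bound $v$ when $\max_T|v|\le1$.

Put $W_0=1$ and $v_j=W(\phi_1,\dots,\phi_j,v)/W_{j+1}$ for $0\le j<r$. Then $v_0=v/W_1$, the function $v_{r-1}$ is constant, and Jacobi's identity for Wronskians gives
\[
v_{j-1}'=\frac{W_{j-1}W_{j+1}}{W_j^2}\,v_j\qquad(1\le j<r).
\]
The fraction has absolute value in $[1/4,4]$.

We claim that the convex hull of any $2^j$ consecutive points of $T$ contains a point where $|v_j|\le(8/\sigma)^j$. This is clear for $j=0$. For $j>0$, the two halves supply two points at distance at least $\sigma$ where $|v_{j-1}|\le(8/\sigma)^{j-1}$, and the mean value theorem gives the claim. In particular the constant $v_{r-1}$ is bounded. Integration yields $\sup|v_{j-1}|\le(8/\sigma)^{j-1}+4\sup|v_j|$, and descending to $v_0$ finishes the proof.
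\end{proof}

A \emph{label of order $L$} is a vector with entries in $\{0\}\cup\{2^j: j\in\Z,\ |j|\le L\}$. There are polynomially many labels of any fixed length.

\begin{lemma}
\label{lem:spread}
Let $(S_q)$ be a family of bounded subsets of $\R^k$, and let $\Phi_q\colon S_q\to\R^N$ be semialgebraic in $(q,x)$, all with rational coefficients. There are a family of subsets $X_{q,a}\subseteq S_q$, also with rational coefficients, and constants $(\eta_M)$ such that:
\begin{enumerate}[(i)]
\item every nonempty $X_{q,a}$ is spread for $\Phi_q$ with constants $(\eta_M)$;
\item if $q$ and $x\in S_q$ are rational of size at most $L$, then $x\in X_{q,a}$ for a label $a$ of order $O(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is trivial. Write $x=(x',u)$ with $u\in\R$. Call a point $u$ of the fiber of $S_q$ over $x'$ \emph{regular} if $\Phi_q(x',\cdot)$ is defined and $C^N$ near $u$. Only finitely many points of the fiber are not regular. At regular points, let $W_J(q,x',u)$ be the Wronskians of the components of $\Phi_q(x',\cdot)$.

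For a nonnegative vector $a=(a_J)$, consider the regular points with $a_J\le|W_J|\le2a_J$ for all $J$. The connected components of this set, together with the non-regular points as singletons, are the \emph{segments} of $(q,x',a)$. Their number is bounded by a constant. Number them from left to right. The $i$th segment $I(q,x',a,i)$ depends semialgebraically on its arguments.

Let $\tau_1,\dots,\tau_{2^N}$ divide a segment $I$ into $2^N+1$ equal parts. They coincide if $I$ is a point. By Lemma~\ref{lem:wronski}, there is a constant $C$ such that for all $c$,
\begin{equation}
\label{eq:nodes}
\sup_{u\in I}|c\cdot\Phi_q(x',u)|\le C\max_j|c\cdot\Phi_q(x',\tau_j)|.
\end{equation}
Moreover, $I$ is spread for $\Phi_q(x',\cdot)$, with constants depending only on $N$. To see this, take $M2^N$ equally spaced interior points. By Lemma~\ref{lem:wronski}, each of $M$ given combinations falls below a suitable fixed fraction of its supremum at fewer than $2^N$ of them. So some point is good for all $M$.

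Let $S'_{q,a,i}$ be the set of $x'$ for which the $i$th segment exists, and define on it
\[
\Psi(x')=\big(\Phi_q(x',\tau_1),\dots,\Phi_q(x',\tau_{2^N})\big).
\]
The induction hypothesis, with parameter $(q,a,i)$, gives sets $X'\subseteq S'_{q,a,i}$ that are spread for $\Psi$ and are indexed by a further vector $a'$. Define
\[
X=\{(x',u): x'\in X',\ u\in I(q,x',a,i)\},
\]
and index this set by $(a,2^i,a')$.

To prove (i), note that $\Phi_q$ is bounded on $X$ by \eqref{eq:nodes}. Given $c_1,\dots,c_M$, the same inequality provides for each $l$ an index $j(l)$ with
\[
\sup_X|c_l\cdot\Phi_q|\le C\sup_{x'\in X'}|c_l\cdot\Phi_q(x',\tau_{j(l)})|.
\]
The $M$ functions on the right are linear in $\Psi(x')$. Hence at some $x'\in X'$ each of them attains a fixed fraction of its supremum. Since the segment over this $x'$ is spread, it contains the required point.

To prove (ii), let $x=(x',u)$. If $u$ is regular, then by Theorem~\ref{thm:tools}(i) each $|W_J(q,x',u)|$ is zero or lies between $2^{-O(L)}$ and $2^{O(L)}$. So, regular or not, $u$ lies in a segment for a label $a$ of order $O(L)$. The parameter $(q,a,i)$ has size $O(L)$, and induction supplies $a'$.
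\end{proof}

Call a polytope \emph{small} if it is given by $2n+1$ inequalities. For each $1\le k\le n$ we apply Lemma~\ref{lem:spread}, once and for all, to $\Phi(x)=(1,x)$ and the family of sets
\[
\{x\in P: g(x)\le t\},\qquad g\in\F_k,\quad P\subseteq\R^k\text{ small},\quad t\ne0.
\]
The resulting nonempty sets are the \emph{pieces} of $(g,P,t)$.

If a piece $X$ is not contained in a hyperplane, choose semialgebraically $v_0,\dots,v_k\in X$ spanning a simplex of more than half the supremal volume. The map $\Lambda(u)=v_0+\sum_iu_i(v_i-v_0)$ is the \emph{frame} of $X$. Replacing $v_i$ by $\Lambda(u)$ multiplies the volume by $|u_i|$, so
\begin{equation}
\label{eq:frame}
\{0,e_1,\dots,e_k\}\subseteq\Lambda^{-1}(X)\subseteq[-2,2]^k.
\end{equation}

\section{Degenerations and Ravines}
\label{sec:ravines}

The following proposition is our main tool. Cubes are closed and axis-parallel.

\begin{proposition}
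\label{prop:fat}
If $\F$ has no ravine, there is an integer $C$ with the following property. For every $0<\eps\le1/2$ and every frame $\Lambda$ of a piece of any $(g,P,t)$, some cube $K\subseteq[-3,3]^k$ of side $\eps^C$ satisfies
\begin{equation}
\label{eq:fat}
\Lambda(K)\subseteq\{x\in P: g(x)<t+\eps|t|\}.
\end{equation}
\end{proposition}

We prove it by passing to a limit of counterexamples. The argument is purely geometric, and in this section semialgebraic sets may have real coefficients.

Let $0<\eps\le1/2$, and let $g_s\in\F_k$ and $t_s\ne0$ depend semialgebraically on a small parameter $s>0$. Let $h_s$ be the function $(g_s-t_s)/(\eps|t_s|)$, truncated to take values in $[0,1]$, and put
\[
\hl(u)=\liminf_{s\to0,\ v\to u}h_s(v).
\]
The function $\hl$ is semialgebraic. We may replace $s$ by a power of $s$ at any time.

\begin{definition}
Let $\Omega\subseteq\R^k$ be open and semialgebraic, with $k\ge1$, and let $0<b\le1$. The triple $(h,\Omega,b)$ is a \emph{degeneration} of dimension $k$ if its \emph{limit set} $Z=\{u\in\Omega:\hl(u)<b\}$ has empty interior and is not contained in finitely many hyperplanes. It is \emph{minimal} if $\F$ has no degeneration of smaller dimension.
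\end{definition}

A semialgebraic subset of $\R$ with empty interior is finite, so every degeneration has $k\ge2$.

\begin{lemma}
\label{lem:limits}
\begin{enumerate}[(i)]
\item If $\{u\in\Omega:\hl(u)<b\}$ has an interior point, then some ball in $\Omega$ lies in $\{h_s<b\}$ for all small $s$.
\item Let $\sigma\colon D\to\R^k$ be a Nash chart of a manifold on which $\hl<a$. After shrinking $D$ and replacing $s$ by a power, there is a map $\phi(s,y)$, analytic near $\{0\}\times D$, with $\phi(0,y)=\sigma(y)$ and $h_s(\phi(s,y))<a$ for all $y\in D$ and all small $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V=\{(s,u): s>0,\ h_s(u)<b\}$, and let $\partial$ be its boundary in $\{s>0\}$. Since $\dim\partial\le k$, the closure of $\partial$ meets $\{s=0\}$ in dimension less than $k$. So some $(0,u)$ with $u\in\Omega$ lies in $\overline V$ but not in $\overline\partial$. A small open half-ball around this point is connected, meets $V$ and misses $\partial$. It therefore lies in $V$.

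(ii) For each $y$, the distance from $\sigma(y)$ to $\{h_s<a\}$ is semialgebraic in $s$ and has lower limit $0$, so it tends to $0$. Choose semialgebraically a point $\phi(s,y)$ of this set that realizes the distance up to $s$, and apply Theorem~\ref{thm:tools}(iv).
\end{proof}

For $\lambda\ne0$, the substitution $\tau\mapsto c+\lambda\tau$ on the moment curve in $\R^m$ is induced by the affine automorphism
\[
R_{c,\lambda}(v)_j=\sum_{i=0}^j\binom jic^{j-i}\lambda^iv_i\qquad(v_0=1).
\]

\begin{lemma}
\label{lem:curve}
Let $(h,\Omega,b)$ be a minimal degeneration, of dimension $m$ and with limit set $Z$.
\begin{enumerate}[(i)]
\item In some open subset of $\Omega$, the set $Z$ is a Nash arc that lies in no hyperplane, and $\hl<a$ on this arc for some $a<b$.
\item If $Z\supseteq\Gamma_m\cap\intr Q_m$, then some $R=R_{c,\lambda}$ satisfies $R(Q_m)\subseteq\Omega$, $R(\Gamma_m)\subseteq\Gamma_m$ and $Z\cap R(Q_m)=R(\Gamma_m)$.
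\end{enumerate}
\end{lemma}

\begin{proof}
Partition $Z$ into finitely many connected Nash manifolds on which $\hl$ is continuous. Call a stratum \emph{spanning} if it lies in no hyperplane. At least one is spanning. Let $\Sigma$ be a spanning stratum of largest dimension $d$, so that $1\le d<m$. By analyticity, every hyperplane meets $\Sigma$ in dimension less than $d$. The same holds for the closure of every other spanning stratum. Hence, in a neighborhood of a generic point of $\Sigma$, we have $Z=\Sigma$, and $\hl<a$ on $\Sigma$ for some $a<b$.

Suppose $d\ge2$. Apply Lemma~\ref{lem:limits}(ii) to a chart $\sigma$ in this neighborhood. The complex projective Zariski closure $Y$ of $\Sigma$ is irreducible of dimension $d$ and lies in no hyperplane. By Bertini's theorem \cite[Proposition~18.10]{Har}, for a general hyperplane $H$ the section $Y\cap H$ is irreducible of dimension $d-1$ and spans $H$. The real hyperplanes that meet $\sigma(D)$ transversally at some point form a nonempty open set, so one of them is general. Call it $H$, and let $u_0$ be such a point.

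By the implicit function theorem, each point of $\Sigma\cap H$ near $u_0$ is a limit of points $\phi(s,y)\in H$ as $s\to0$. So, near $u_0$, the limit set of the restrictions $h_s|_H$ is exactly $\Sigma\cap H$. This set has dimension $d-1<m-1$. It is Zariski dense in $Y\cap H$, and thus is not contained in finitely many hyperplanes of $H$. We have found a degeneration of dimension $m-1$, a contradiction. Hence $d=1$, which proves (i).

It follows that $Z$ is contained in the union of finitely many hyperplanes and a set $Z_1$ of dimension one. Only finitely many points of $\Gamma_m$ lie on these hyperplanes or in the closure of $Z_1\setminus\Gamma_m$. Choose another point $(c,\dots,c^m)$ with $|c|<1$. Under the hypothesis of (ii), $Z$ coincides with $\Gamma_m$ near this point. As $\lambda\to0$, the set $R_{c,\lambda}(Q_m)$ shrinks to it. Since $R_{c,\lambda}$ maps the whole moment curve onto itself, (ii) follows.
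\end{proof}

The sublevel sets in a minimal degeneration are thus thin tubes around curves. These curves are only approximately polynomial, and the error may exceed the thickness of the tube. We remove this error by zooming in, using the anisotropic rescaling familiar from harmonic analysis. There is a scale at which the Taylor remainder fits inside the tube while the tube is still thin.

\begin{lemma}
\label{lem:zoom}
If $\F$ has a minimal degeneration of dimension $m$, it has a ravine of dimension $m$.
\end{lemma}

\begin{proof}
Take the arc and the level $a$ from Lemma~\ref{lem:curve}(i). After shortening the arc, parametrize it as $\gamma(y)$, where $y$ is its first coordinate. As it is analytic and lies in no hyperplane, we may assume that $\gamma'(y),\dots,\gamma^{(m)}(y)$ are linearly independent. Let $\Omega'$ be an open ball centered on the arc, with closure in $\Omega$, such that $Z\cap\overline{\Omega'}$ lies on the arc. We consider only $y$ with $\gamma(y)\in\Omega'$.

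For rational $\beta\in(a,b)$, let $r_\beta(s,y)$ be the supremum of the radii of balls in $\Omega'\cap\{h_s<\beta\}$ whose center has first coordinate $y$. The sets $\{h_s<a\}$ are open. So Lemma~\ref{lem:limits}(ii) and the intermediate value theorem give an interval of values $y$ on which $r_\beta(s,y)>0$ for all $\beta$ and all small $s$. Every limit point of $\Omega'\cap\{h_s<\beta\}$ as $s\to0$ lies on the arc, and hence $r_\beta(s,y)\to0$.

By Theorem~\ref{thm:tools}(iv) and Baire's theorem, there is a $y_0$ such that for every rational $\beta\in(a,b)$,
\[
r_\beta(s,y)=\Theta\big(s^{w(\beta)}\big)
\]
uniformly on a neighborhood of $y_0$ that may depend on $\beta$. The exponent $w(\beta)$ is positive and nonincreasing in $\beta$. By dividing a fixed interval of levels into many parts, we find $\beta_1<\beta_2$ with $w(\beta_1)/w(\beta_2)<(m+1)/m$. Choose a rational $e$ with
\begin{equation}
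\label{eq:scale}
\frac{w(\beta_1)}{m+1}<e<\frac{w(\beta_2)}{m}.
\end{equation}

Choose semialgebraically the center $c(s,y)$, with first coordinate $y$, of a ball of radius $r_{\beta_1}(s,y)/2$ in $\Omega'\cap\{h_s<\beta_1\}$. Then $c(s,y)\to\gamma(y)$. Moving $y_0$ slightly preserves the estimates for $\beta_1$ and $\beta_2$. So by Theorem~\ref{thm:tools}(iv) we may assume that each $y$-derivative of $c$ converges to that of $\gamma$, uniformly near $y_0$. Define
\[
A_s(v)=c(s,y_0)+\sum_{j=1}^m v_j\,\frac{s^{ej}}{j!}\,\partial_y^jc(s,y_0),\qquad h'_s=h_s\circ A_s .
\]
For $|\tau|\le1$, Taylor's theorem and \eqref{eq:scale} give
\[
A_s(\tau,\dots,\tau^m)-c(s,y_0+s^e\tau)=O\big(s^{e(m+1)}\big)=o\big(s^{w(\beta_1)}\big).
\]
Therefore $h'_s<\beta_1$ on $\Gamma_m$ for small $s$, and the set $Z'=\{\underline{h'}<\beta_2\}$ contains $\Gamma_m$.

Suppose that $Z'$ has an interior point. By Lemma~\ref{lem:limits}(i), there is a ball $B$ with $h_s<\beta_2$ on $A_s(B)$ for all small $s$. The set $A_s(B)$ shrinks to $\gamma(y_0)$ and contains a ball of radius at least a constant times $s^{em}$. This contradicts $r_{\beta_2}=O(s^{w(\beta_2)})$, by \eqref{eq:scale}. So $(h',\R^m,\beta_2)$ is again a minimal degeneration.

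Take $R$ from Lemma~\ref{lem:curve}(ii), so that $\underline{h'}\circ R\ge\beta_2$ on $Q_m\setminus\Gamma_m$. Fix $\beta_3\in(\beta_1,\beta_2)$. Given $\rho>0$, compactness shows that $h'_s\circ R>\beta_3$ on $Q_m(\rho)$ for small $s$. Also $h'_s\circ R<\beta_1$ on $\Gamma_m$. Put $g=g_s\circ A_s\circ R$ and $t=t_s+\beta_1\eps|t_s|$. Then $0<|t|\le2|t_s|$, and \eqref{eq:ravine} holds with $(\beta_3-\beta_1)\eps/2$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fat}]
Fix $k$. For a framed piece, take the supremum of the sides of cubes $K\subseteq[-3,3]^k$ that satisfy \eqref{eq:fat}. Let $\delta(\eps)$ be the infimum of this quantity over all framed pieces. The pieces form one family, so $\delta$ is semialgebraic. It is also nondecreasing. If it is positive on $(0,1/2]$, then it exceeds $\eps^C$ for some $C$, and we are done.

Suppose $\delta(\eps)=0$. For small $s>0$, choose semialgebraically a piece $X_s$ of some $(g_s,P_s,t_s)$, with frame $\Lambda_s$, for which no cube of side $s$ works. Form $h_s$ from $g_s\circ\Lambda_s$ and $t_s$. Write the $2n+1$ inequalities of $\Lambda_s^{-1}(P_s)$ as $\ell_{j,s}\ge0$, where the affine functions $\ell_{j,s}$ have coefficient vectors of norm one (replace a zero function by $1$). They converge to nonzero affine functions $\ell_j$. Let
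\[
\Omega=\{u\in(-3,3)^k:\ell_j(u)>0\text{ for all }j\},\qquad Z=\{u\in\Omega:\hl(u)<1\}.
\]
Every compact subset of $\Omega$ lies in $\Lambda_s^{-1}(P_s)$ for small $s$. Thus $Z$ has empty interior, by Lemma~\ref{lem:limits}(i) and the choice of $X_s$.

Now take finitely many nonzero affine functions $\ell'_i$. By \eqref{eq:frame}, the suprema of $|\ell_j|$ and $|\ell'_i|$ on $\Lambda_s^{-1}(X_s)$ have a positive lower bound independent of $s$. Since $X_s$ is spread, there are points $u_s\in\Lambda_s^{-1}(X_s)$ at which all these functions are bounded away from zero. Let $u\in[-2,2]^k$ be a limit point of the $u_s$. From $\ell_{j,s}(u_s)\ge0$ and $h_s(u_s)=0$ we get $u\in Z$, and $\ell'_i(u)\ne0$ for all $i$. So $Z$ is not contained in finitely many hyperplanes.

Hence $\F$ has a degeneration, and therefore a minimal one. Lemma~\ref{lem:zoom} gives a ravine, a contradiction.
\end{proof}

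\section{FPTAS and Hardness}
\label{sec:fptas}

In fixed dimension, a polytope is the union of the polynomially many simplices spanned by its vertices, and each simplex is small. So it suffices to treat small polytopes. We first eliminate the pieces of low lattice width.

\begin{lemma}
\label{lem:boxes}
Let $g\in\F_k$, a small polytope $P\subseteq\R^k$ and $t\neq0$ be given by rational data, and let $\Delta\ge1$ be an integer. In time polynomial in their size and in $\Delta$, one can compute a list of pairs $(\iota,\Lambda)$ such that:
\begin{enumerate}[(i)]
\item $\iota\colon\R^j\to\R^k$ is an injective affine map with integer coefficients, where $0\le j\le k$;
\item if $j\ge1$, then $\Lambda$ is the frame of a piece of $(g\circ\iota,\iota^{-1}(P),t)$ of lattice width at least $\Delta$, and if $j=0$, then $\Lambda$ is the identity;
\item the sets $\iota\Lambda([-2,2]^j)$ cover $\{x\in P\cap\Z^k: g(x)\le t\}$.
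\end{enumerate}
A frame is represented by the rational parameters and the label of its piece.
\end{lemma}

\begin{proof}
For $k=0$, output the trivial pair. Otherwise enumerate the labels from Lemma~\ref{lem:spread}(ii), whose pieces cover the set in (iii). For each such piece $X$, look for a nonzero $w\in\Z^k$ with $w\cdot(x-y)\le\Delta$ for all $x,y\in X$. This condition is convex in $w$ and invariant under $w\mapsto-w$. So we can apply Theorem~\ref{thm:tools}(ii) after adding the constraint $w_i\ge1$, for each $i$ in turn.

If there is no such $w$, then $X$ has lattice width at least $\Delta$. It lies in no hyperplane, since a bounded subset of a hyperplane has lattice width zero by Minkowski's theorem. Output the identity and the frame of $X$.

If there is such a $w$, make it primitive. By approximating $\inf_Xw\cdot x$, find $O(\Delta)$ hyperplanes $w\cdot x=z$ with $z\in\Z$ that cover $X\cap\Z^k$. Parametrize the integer points of each by an affine map $\iota\colon\Z^{k-1}\to\Z^k$, recurse on $(g\circ\iota,\iota^{-1}(P),t)$, and compose the results with $\iota$. Here $g\circ\iota\in\F_{k-1}$, and $\iota^{-1}(P)$ is small. The depth is at most $n$, and the branching and the growth in size are polynomial at each level.
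\end{proof}

For a frame in this list, \eqref{eq:frame} shows that the image of a cube of side $\sigma$ has lattice width at least $\sigma\Delta/4$. By Theorem~\ref{thm:tools}(iii),
\begin{equation}
\label{eq:dense}
\Lambda(K)\cap\Z^j\ne\emptyset\quad\text{for every cube $K$ of side }\sigma>4\omega/\Delta.
\end{equation}
By Theorem~\ref{thm:tools}(i), there is also an integer $L'$, polynomial in $L$, such that
\begin{equation}
\label{eq:values}
f(x)=0\quad\text{or}\quad2^{-L'}\le|f(x)|\le2^{L'}\qquad\text{for all }x\in P\cap\Z^n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The existence of a ravine is a first-order sentence over the reals, so it is decidable.

(i) Assume that $1/\eps\ge6$ is an integer. Put $\sigma=\eps^C/2$, with $C$ from Proposition~\ref{prop:fat}, and $\Delta=\lfloor4\omega/\sigma\rfloor+1$. For every threshold
\[
t=\pm2^i(1+l\eps),\qquad |i|\le L'+1,\quad 0\le l\le1/\eps,
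\]
with $i,l$ integers, compute the list of Lemma~\ref{lem:boxes} for $(f,P,t)$. For each pair $(\iota,\Lambda)$, tile $[-3,3]^j$ by cubes of side $\sigma$. Find an integer point in the image of each tile under $\Lambda$, using \eqref{eq:dense} and Theorem~\ref{thm:tools}(ii), and record its image under $\iota$. For $j=0$, record the single point $\iota(0)$. Return the best feasible recorded point, or report infeasibility if there is none. The running time is polynomial in $L$ and $1/\eps$.

Suppose that the instance is feasible, and let $t\ge f^*$ be a threshold. Some pair covers an optimal point. If $j=0$, that point is recorded. If $j\ge1$, the cube from Proposition~\ref{prop:fat} has side $2\sigma$ and contains a tile. In both cases, a feasible point with $f(x)<t+\eps|t|$ is recorded.

If $f^*=0$, the threshold $2^{-L'-1}$ yields $f(x)=0$ by \eqref{eq:values}. Otherwise some threshold satisfies $f^*\le t\le f^*+\eps|f^*|$, and it yields $f(x)\le f^*+3\eps|f^*|$. The output is therefore $(1+6\eps)$-approximate.

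(ii) Given positive integers $a,q,N$, it is NP-complete to decide whether $x^2\equiv a\pmod q$ has a solution with $1\le x\le N$ \cite{MA}. Take a ravine of dimension $m$ with rational $\eps$, and set $\rho=N^{-2}$. The triples $(p,A,t)$ that satisfy \eqref{eq:ravine} form a nonempty member of a fixed family indexed by $\rho$. This set is open, because $U$ is open, $F$ is continuous, and $\Gamma_m$ and $Q_m(\rho)$ are compact. By Theorem~\ref{thm:tools}(i), we can compute such $g$ and $t$ with rational data of size $O(\log N)$. Define
\[
E(x)=\Big(\frac{x_1}N,\frac{a+qx_2}{N^2},\frac{x_3}{N^3},\dots,\frac{x_m}{N^m}\Big),\qquad f=g\circ E,\qquad P=\{x: E(x)\in Q_m,\ x_1\ge1\},
\]
and fix the remaining $n-m$ variables to zero.

A solution $x_1$ of the congruence extends to a feasible point with $E(x)\in\Gamma_m$. Then $f^*<t$, and every $(1+\eps)$-approximate point has value less than $t+\eps|t|$. If there is no solution, then $|a+qx_2-x_1^2|\ge1$ at every feasible point. Hence $E(x)\in Q_m(\rho)$ and $f(x)>t+\eps|t|$. So a $(1+\eps)$-approximation decides the congruence problem.
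\end{proof}

\section{Polynomials and Sliceable Functions}
\label{sec:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take a ravine of smallest dimension $m$, and pairs $(g_i,t_i)$ that satisfy \eqref{eq:ravine} for $\rho_i\to0$. Divide $g_i$ and $t_i$ by $\max_{Q_m}|g_i|$. Then $|t_i|\le1$, because $g_i$ takes values on both sides of $t_i$. The degrees are bounded, so a subsequence converges to a pair $(G,t)$ with $G\ne0$. We have $G\le t$ on $\Gamma_m$. We also have $G\ge t+\eps|t|$ on $Q_m\setminus\Gamma_m$, and by continuity on $Q_m$. Thus $t=0$, $G=0$ on $\Gamma_m$, and $G\ge0$ on $Q_m$.

It remains to remove the other zeros of $G$. Choose semialgebraically $\lambda_s>0$ and $g_s\in\F_m$ with $|\lambda_sg_s-G|<s$ on $Q_m$. Form $h_s$ with $t_s=s/\lambda_s$ and $\eps=1/2$. On $\intr Q_m$, the function $\hl$ equals $0$ at the zeros of $G$ and $1$ elsewhere. So $(h,\intr Q_m,1)$ is a degeneration. It is minimal by Lemma~\ref{lem:zoom} and the choice of $m$. With $R$ from Lemma~\ref{lem:curve}(ii), the polynomial $G\circ R$ satisfies \eqref{eq:G} and is a limit of the required kind.

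Conversely, let such a limit $G$ satisfy \eqref{eq:G}. It is bounded below by a positive number on each $Q_m(\rho)$. Hence, for all $\rho>0$ and $\alpha>1$, some $g\in\F_m$ and $t>0$ satisfy
\begin{equation}
\label{eq:deep}
g<t\ \text{ on }\Gamma_m,\qquad g>\alpha t\ \text{ on }Q_m(\rho).
\end{equation}
In particular $\F$ has a ravine. For integers $\alpha$ and $1/\rho$, Theorem~\ref{thm:tools}(i) yields such $g$ and $t$ of size $O(\log(\alpha/\rho))$. Repeat the reduction for Theorem~\ref{thm:main}(ii) with $\alpha=2^{L_0}$, where $L_0$ is the size of $(a,q,N)$. The instance has size $L=O(L_0)$, and an $\alpha$-approximation decides the congruence problem.
\end{proof}

\begin{remark}
No polynomial of degree at most three satisfies \eqref{eq:G}: on the line through two points of $\Gamma_m\cap\intr Q_m$ it would have two double roots, and so vanish on the whole line. Thus cubics have an FPTAS. An FPTAS finds the sign of $f^*$, so bisection on the constant term recovers the known exact algorithms for quadratic and cubic objectives over polytopes.
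\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
(i) Let $\delta=2^{-C}$ be the side given by Proposition~\ref{prop:fat} for $\eps=1/2$. By the equivalence of norms on polynomials of bounded degree, there is a constant $C_1$ with the following property. If $\deg G\le\deg F$ and $K\subseteq[-3,3]^j$ is a cube of side $\delta$, then $G$ is Lipschitz on $[-3,3]^j$, in the maximum norm, with constant $C_1\max_K|G|$. Put $\sigma=\min\{\delta,1/(2C_1)\}$ and fix an integer $\Delta>4\omega/\sigma$. Compute the lists of Lemma~\ref{lem:boxes} for all simplices in the cover of $P$ and all $t=2^i$ with $|i|\le L'+1$.

Consider a pair $(\iota,\Lambda)$ with $j\ge1$ and threshold $t$, and let $G=f\circ\iota\circ\Lambda$. Let $K$ be the cube from Proposition~\ref{prop:fat}, and put $\mu=\max_K|G|$. We have $G<2t$ on $K$. By \eqref{eq:dense}, every point of $K$ is within distance $\sigma$ of a point of $K$ whose image is a feasible integer point. There $G\ge0$, since $f^*\ge0$. So $G\ge-\mu/2$ on $K$, which forces $\mu<2t$. Consequently $G$ is $2C_1t$-Lipschitz on $[-3,3]^j$.

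For each pair we take two groups of affine functions on $\R^n$. The first consists of equations for $\iota(\R^j)$. The second consists of rational functions $\ell_1,\dots,\ell_j$ of degree one such that the coefficients of $\ell_i(\iota\Lambda(u))-u_i$ have absolute sum at most $1/2$. These can be computed by Theorem~\ref{thm:tools}(i). Clearing denominators does not affect the ratios used below. The slicing parameters are all these functions, together with $\zeta=\lceil\max\{6,24C_1\}\rceil$.

Let $x,y\in P\cap\Z^n$ share an $(\eps/\zeta)$-cell. If $f(y)>0$, take a threshold with $f(y)\le t\le2f(y)$. If $f(y)=0$, take $t=2^{-L'-1}$. For some pair with this threshold, $y=\iota\Lambda(u)$ with $u\in[-2,2]^j$. The first group vanishes at $y$, hence at $x$, so $x=\iota\Lambda(u')$ for some $u'$. If $j=0$, then $x=y$. Otherwise $|\ell_i(y)|\le3$, so $|\ell_i(x)-\ell_i(y)|\le3\eps/\zeta$, and thus $\|u'-u\|_\infty\le6\eps/\zeta\le1$. It follows that $|f(x)-f(y)|\le\eps t/2$. For $f(y)>0$ this gives $f(x)\le(1+\eps)f(y)$. For $f(y)=0$ it gives $f(x)=0$, by \eqref{eq:values}.

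(ii) For an integer $N$, take $g$ and $t$ as in \eqref{eq:deep} with $\alpha=2$ and $\rho=1/(4N^2)$. Put $E(x)=(x_j/(2N^j))_{j\le m}$, $f=g\circ E$ and $P=E^{-1}(Q_m)$, with the other variables fixed to zero. This instance has size $L=O(\log N)$. The points $x^{(i)}=(2i,2i^2,\dots,2i^m)$, $0\le i\le N$, have value less than $t$. The midpoint of any two of them is integral and is mapped into $Q_m(\rho)$, so its value exceeds $2t$. Cells are convex. Hence, for any slicing parameters and $\eps=1$, no two of the $x^{(i)}$ share a cell.

If the parameters have size $S$, then at most $S$ functions occur, each is bounded by $2^{O(S+L)}$ on $P$, and $\zeta\le S$. So the cells meeting $P$ are cut out by $O(S^2(S+L))$ hyperplanes. Integer points of $P$ in the same face of this arrangement share a cell. Therefore $N\le O(S^2(S+L))^n$, which gives $S=2^{\Omega(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
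Regard $x\in\R^n$ as the linear functional on polynomials in $\tau$ of degree at most $n$ that sends $\tau^i$ to $x_i$. Then $\mu_j(x)$ is its value at $(\tau-x_1)^j$. This shows that $\mu_j\circ R_{c,\lambda}=\lambda^j\mu_j$, and so $f_n\circ R_{c,\lambda}=\lambda^{2\,n!}f_n$. Each $\mu_j$ vanishes on the moment curve and equals $x_j$ plus a polynomial in $x_1,\dots,x_{j-1}$. Hence the zero set of $f_n$ is exactly the moment curve, and Theorem~\ref{thm:poly} gives the hardness statement.

Suppose that $\F_{n-1}$ has a ravine. Then positive multiples of polynomials $f_n\circ A_i$ converge to some $G$ satisfying \eqref{eq:G}, where the maps $A_i\colon\R^m\to\R^n$ are affine and nonconstant, and $m<n$. Compose $A_i$ with a suitable $R_{c,\lambda}$ so that
\[
A_i(0)_1=0,\qquad \max_j\max_{v\in Q_m}|A_i(v)_j|^{1/j}=1.
\]
A subsequence converges to a map $A\ne0$ with $A(0)_1=0$. The image of $A$ lies in a hyperplane, so it meets the moment curve in finitely many points. If $f_n\circ A\equiv0$, the image is a single point of the curve with first coordinate zero, contradicting $A\ne0$. Thus $f_n\circ A\not\equiv0$, and $G$ is a multiple of it. The zero set of $G$ is then a finite union of affine subspaces, contradicting \eqref{eq:G}. Theorem~\ref{thm:main}(i) completes the proof.
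\end{proof}

\section{FPTAS for Forms in Four Variables}
\label{sec:forms}

For an analytic function $\phi(x,y)$, put $H=H[\phi]=\phi_{xx}\phi_{yy}-\phi_{xy}^2$ and
\[
J[\phi]=\phi_{yy}H_x^2-2\phi_{xy}H_xH_y+\phi_{xx}H_y^2,\qquad \xi=\phi_{yy}H_x-\phi_{xy}H_y.
\]
Expanding gives
\begin{equation}
\label{eq:identity}
\phi_{yy}J=\xi^2+HH_y^2.
\end{equation}
Let $\ell$ be an affine function, and let $B$ be an affine map of the plane whose linear part has determinant $\theta$. By the chain rule,
\begin{equation}
\label{eq:covariant}
H[\ell+\lambda\,\phi\circ B]=\lambda^2\theta^2\,H[\phi]\circ B,\qquad J[\ell+\lambda\,\phi\circ B]=\lambda^5\theta^6\,J[\phi]\circ B.
\end{equation}

\begin{lemma}
\label{lem:orders}
Let $G\ge0$ be analytic and not identically zero on a disc, and suppose that it vanishes on an analytic arc of nonzero curvature. Then $H[G]$ and $J[G]$ vanish on the arc, and neither is identically zero.
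\end{lemma}

\begin{proof}
Near a generic point, the arc is a graph $y=\psi(x)$ with $\psi''\ne0$, and $G$ is a unit times $(y-\psi(x))^k$ with $k\ge2$. Fix $x_0$. By \eqref{eq:covariant}, we may apply a shear so that $\psi'(x_0)=0$. Along the line $x=x_0$, the functions $G_{yy}$ and $G_{xx}$ vanish at the arc to orders exactly $k-2$ and $k-1$, and $G_{xy}$ to order at least $k-1$. So $H$ has order exactly $2k-3$. This holds for every nearby $x_0$, so $H$ is a unit times $(y-\psi(x))^{2k-3}$. Along the same line, $H_y$ then has order exactly $2k-4$, and $H_x$ has order at least $2k-3$. The last term of $J$ has order exactly $5k-9\ge1$, and the other two have order at least $5k-8$.
\end{proof}

Let $F$ be a form in four variables. Call a real zero $z\ne0$ \emph{ordinary} if there are linear coordinates with $z=(0,0,0,1)$ in which, near $z$,
\begin{equation}
\label{eq:graph}
F=e\cdot\big(x_3/x_4-\phi(x_1/x_4,\,x_2/x_4)\big)
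\end{equation}
with $e$ and $\phi$ analytic and $e(z)\ne0$, and one of the following holds for $\phi$ at the origin:
\[
H\ne0;\qquad J\ne0;\qquad \phi_{yy}\ne0\text{ and }dH,\ d\xi\text{ are linearly independent}.
\]

\begin{lemma}
\label{lem:generic}
For $d\ge4$, the forms of degree $d$ that have a real zero $z\neq0$ which is not ordinary lie in a proper algebraic subset.
\end{lemma}

\begin{proof}
At a zero with $\nabla F(z)\ne0$, we have \eqref{eq:graph} with $\phi(0)=0$ and $\nabla\phi(0)=0$. If the Hessian of $\phi$ has rank two, then $z$ is ordinary. If it has rank one, a linear change of coordinates gives
\[
\phi=y^2/2+ax^3+bx^2y+cx^4+(\text{other monomials of degree at least three}).
\]
Here $J(0)=36a^2$. If $a=0$, then $dH=2b\,dy$ and $\xi_x=12(2c-b^2)$ at the origin. So at a zero that is not ordinary, either the gradient of $F$ vanishes, or the Hessian of $\phi$ vanishes, or $H(0)=a=b(2c-b^2)=0$.

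Together with $F(z)=0$, each alternative is a semialgebraic condition of codimension four on the $4$-jet of $F$ in an affine chart at $z$. Forms of degree $d\ge4$ map linearly onto these jets, and $z$ ranges over a projective space of dimension three. Hence the forms in question lie in a semialgebraic set of positive codimension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
(i) By Lemma~\ref{lem:generic} and Theorem~\ref{thm:main}(i), it suffices to exclude ravines when all real zeros of $F$ are ordinary. Suppose that $G=\lim\lambda_iF\circ A_i$ satisfies \eqref{eq:G}. By homogeneity, we may normalize the $A_i$ so that $A_i\to A\ne0$. Choose $v_0\in\Gamma_m\cap\intr Q_m$ with $z=A(v_0)\ne0$. If $F(z)\ne0$, then $G(v_0)=0$ forces $\lambda_i\to0$ and $G\equiv0$. So $F(z)=0$, and we use the coordinates in which $z$ is ordinary.

The projective charts $u=(v-v_0)/A_i(v)_4$ converge near $v_0$, and each ratio $A_i(v)_j/A_i(v)_4$ is an affine function of $u$. Write $\widetilde G$ for $G/|e\circ A|$ in the limit chart. By \eqref{eq:graph}, near $u=0$ we have, with convergence of all derivatives,
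\[
\widetilde G=\lim\,(\ell_i+\lambda'_i\,\phi\circ B_i).
\]
Here the $\ell_i$ are affine functions, the $\lambda_i'$ are real, and the affine maps $B_i\colon\R^m\to\R^2$ converge to a map $B$ with $B(0)=0$. The function $\widetilde G$ is nonnegative. Its zero set $\gamma$ is a projective image of an arc of $\Gamma_m$, and $0\in\gamma$.

If $m\ge3$, each $B_i$ is constant along some direction, so $\widetilde G$ is affine along a limit of these directions. Being nonnegative, it vanishes on a segment through $0$. This is impossible. Hence $m=2$, and $\gamma$ is an arc of a nondegenerate conic.

Write $H$ and $J$ for $H[\phi]$ and $J[\phi]$. By \eqref{eq:covariant}, there are scalars $c_i,c'_i$ with
\[
H[\widetilde G]=\lim c_i\,H\circ B_i,\qquad J[\widetilde G]=\lim c'_i\,J\circ B_i.
\]
By Lemma~\ref{lem:orders}, both limits vanish on $\gamma$, but not identically. If $H(B(u))\ne0$ for some $u\in\gamma$, then $c_i\to0$ and $H[\widetilde G]\equiv0$. The same argument applies to $J$. So $H$ and $J$ vanish on $B(\gamma)$, and so does $\xi$, by \eqref{eq:identity}. Since $z$ is ordinary, $\phi_{yy}(0)\ne0$ and $(H,\xi)$ are local coordinates at the origin. Thus $B$ vanishes on a subarc of $\gamma$, and $B=0$.

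Let $\sigma_i\to0$ be the norm of the coefficient vector of $B_i$. It is nonzero for large $i$, since $H[\widetilde G]\not\equiv0$. The function $H\circ B_i$ is affine up to an error $O(\sigma_i^2)$, whereas $H[\widetilde G]$ is not affine. So $|c_i|\sigma_i^2$ is bounded away from zero. Along a subsequence, $H\circ B_i/\sigma_i^2\to\theta\,H[\widetilde G]$ for some real $\theta$. In particular $H\circ B_i/\sigma_i\to0$. Since $(H,\xi)$ are local coordinates, $\xi\circ B_i/\sigma_i$ converges along a further subsequence to a nonzero affine function $\hat\xi$. Now \eqref{eq:identity} gives
\[
\phi_{yy}(0)\,\lim\frac{J\circ B_i}{\sigma_i^2}=\hat\xi^{\,2}+\theta\,H_y(0)^2\,H[\widetilde G].
\]
The right side does not vanish identically on $\gamma$. But $J[\widetilde G]$ is a nonzero multiple of it and does vanish on $\gamma$. This contradiction proves (i).

(ii) Setting $x_5=1$ and all later variables to zero maps the forms of degree $d$ linearly onto the polynomials $f(x,y,z,w)$ of degree at most $d$. Consider
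\[
f_0=(y-x^2)^2+x^3z+w,\qquad A_0(x,y)=(x,y,0,0).
\]
Give $x$ weight one and $y$ weight two. For an affine map $A\colon\R^2\to\R^4$, let $T(f,A)$ be the part of $f\circ A$ of weight at most four. Then $T(f_0,A_0)=(y-x^2)^2$. Varying the four components of $A$ shows that the image of the derivative of $T(f_0,\cdot)$ at $A_0$ contains
\[
1,\ x,\ y,\qquad x^3,\ x^4,\qquad y-x^2,\ \ x(y-x^2),\ \ y(y-x^2),\qquad x^2(y-x^2).
\]
These span all nine monomials of weight at most four. By the implicit function theorem, every $f$ near $f_0$ has an $A$ with $T(f,A)=(y-x^2)^2$. Then $s^{-4}f(A(sx,s^2y))\to(y-x^2)^2$ as $s\to0$, and Theorem~\ref{thm:poly} applies.
\end{proof}

\end{document}
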